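# Greenberg-Pierskalla subgradients without upper semicontinuity: sharp dimension bounds and limits of the Karush-Kuhn-Tucker condition

Claude

*Autonomous unpublished manuscript*

**Abstract** A Karush-Kuhn-Tucker condition written with the Greenberg-Pierskalla subdifferential can hold only at points where the objective function has a Greenberg-Pierskalla subgradient. An upper semicontinuous quasiconvex function has one everywhere. We ask how much of this existence property survives without upper semicontinuity.

We prove that every nonempty lower level set of a quasiconvex function on $\mathbb R^n$ contains a point with such a subgradient if $n\le 2$, if $n\le 3$ and the function is evenly quasiconvex, or if the function is lower semicontinuous. Both dimension bounds are sharp. For $n\ge3$ we construct a quasiconvex function whose subdifferential is empty everywhere. For $n\ge4$ we construct an evenly quasiconvex function whose subdifferential is empty throughout a nonempty level set. We also show that a lower semicontinuous quasiconvex function can have an empty subdifferential outside $n+1$ rays. The three constructions give real-valued essentially quasiconvex functions with bounded level sets.

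**Keywords** Quasiconvex programming · optimality condition · Greenberg-Pierskalla subdifferential · evenly quasiconvex function

## 1 Introduction

Let $f$ and $g_i$, $i\in I$, be extended real-valued functions on $\mathbb R^n$, where $I$ is finite. We are concerned with the problem

$$(P)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } g_i(x)\le 0,\ i\in I.\end{cases}$$

For real-valued convex data satisfying the Slater condition, the solutions of (P) are characterized by the Karush-Kuhn-Tucker (KKT) condition, see [12]. For quasiconvex data, optimality conditions based on several subdifferentials are available, see [6, 7, 13–16]. In particular, Suzuki [14] considered upper semicontinuous (usc) essentially quasiconvex functions. He proved that, under the Slater condition, a feasible point $x_0$ solves (P) exactly when there is $\lambda\in\mathbb R^I_+$ with

$$0\in\partial^{GP}f(x_0)+\sum_{i\in I(x_0)}\lambda_i\,\partial^{GP}g_i(x_0).\tag{1}$$

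Here $\partial^{GP}$ is the subdifferential of Greenberg and Pierskalla [5], and $I(x_0)$ is the set of active indices.

It is natural to try to weaken upper semicontinuity. Existence theorems for (P) use lower semicontinuous (lsc) functions. The duality theory behind $\partial^{GP}$ is exact for evenly quasiconvex functions, a class that contains both the usc and the lsc quasiconvex functions, see [8–10]. Any extension of (1) is limited by the set

$$D(f):=\{x\in\mathbb R^n:\partial^{GP}f(x)\ne\emptyset\}.$$

For usc quasiconvex $f$, this set is all of $\mathbb R^n$ [14, Lemma 2]. In general it is known to be smaller, because strict level sets need not be evenly convex, see [3]. On the other hand, a proper convex function is subdifferentiable on the relative interior of its domain [12], and a real-valued quasiconvex function is differentiable almost everywhere [2]. One might therefore expect (1) to remain valid at most points. To our knowledge, it has not even been determined whether $D(f)$ can be empty.

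We obtain the following results.

- Every nonempty level set of a quasiconvex function meets $D(f)$ if $n\le2$. For each $n\ge3$, there is a quasiconvex function with $D(f)=\emptyset$.
- Every nonempty level set of an evenly quasiconvex function meets $D(f)$ if $n\le3$. For each $n\ge4$, there is an evenly quasiconvex function with $\inf f=-\infty$ and $f\ge0$ on $D(f)$.
- Every nonempty level set of an lsc quasiconvex function meets $D(f)$. A path-connected set contains $D(f)$ for some real-valued lsc essentially quasiconvex $f$ with bounded level sets if and only if it meets every hyperplane.

The functions in the first two items are also real-valued and essentially quasiconvex, with bounded level sets. Thus upper semicontinuity is the only hypothesis of [14] that they lack. For the first one, (1) fails at every point, whatever the constraints are.

Section 2 fixes the notation and quotes the results that we use. Section 3 contains the lemmas, and Section 4 the main theorems. In Section 5, we return to the KKT condition and compare the theorems with earlier work.

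## 2 Preliminaries

We write $\operatorname{int}K$, $\operatorname{cl}K$ and $\operatorname{co}K$ for the interior, closure and convex hull of $K\subset\mathbb R^n$. For $x\in K$, we put $N_K(x):=\{v:\langle v,y-x\rangle\le0\ \forall y\in K\}$. Given $f:\mathbb R^n\to[-\infty,\infty]$, $\beta\in\mathbb R$ and $x\in\mathbb R^n$, let

$$L(\beta):=\{y:f(y)\le\beta\},\qquad S(x):=\{y:f(y)<f(x)\}.$$

The sets $L(\beta)$ are the *level sets* of $f$, and $f$ is *quasiconvex* when they are convex. A quasiconvex function is *essentially quasiconvex* when all its local minimizers are global. Note that $x$ is a local minimizer exactly when $x\notin\operatorname{cl}S(x)$. The Greenberg-Pierskalla subdifferential is

$$\partial^{GP}f(x)=\{v\in\mathbb R^n:\langle v,y-x\rangle<0\ \ \forall y\in S(x)\}.$$

In particular, $S(x)\neq\emptyset$ whenever $x\notin D(f)$.

Following Fenchel [4], a set $K$ is *evenly convex* if for each $x\notin K$ there is $v$ with $\langle v,y-x\rangle<0$ for all $y\in K$. Such sets are convex. Open convex sets, closed convex sets and intersections of evenly convex sets are evenly convex. A function is *evenly quasiconvex* if its level sets are evenly convex.

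Our starting point is the following theorem.

**Theorem 1** [14, Theorem 5] *Suppose that $f$ and all $g_i$ are usc and essentially quasiconvex, and that some $\bar x$ satisfies $g_i(\bar x)<0$ for all $i\in I$. Then a feasible point $x_0$ solves (P) if and only if (1) holds for some $\lambda\in\mathbb R^I_+$.*

We use two facts from convex analysis. The first combines Corollary 18.5.3 and Theorem 18.6 of [12], and the second follows from Corollary 23.8.1 there.

**Theorem 2** [12]

*(i) A nonempty closed convex set in $\mathbb R^n$ that contains no line has an exposed point.*

*(ii) If convex sets $K_1,K_2$ have a common interior point, then $N_{K_1\cap K_2}(x)=N_{K_1}(x)+N_{K_2}(x)$ for each $x\in K_1\cap K_2$.*

We also need the planar case of a theorem of Zajíček, which refines work of Anderson and Klee [1].

**Theorem 3** [17] *The set of points at which a real-valued convex function on an open convex subset of $\mathbb R^2$ is not differentiable can be covered by countably many Lipschitz curves.*

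## 3 Key lemmas

The first lemma shows that $D(f)$ is exactly the set of points that (1) is able to certify.

**Lemma 1** *Let $f$ be quasiconvex and $x_0\in\mathbb R^n$. There is a unit vector $u$ such that $x_0$ minimizes $f$ subject to*
$$g(x):=\|x-x_0-u\|^2-1\le0.$$
*If $x_0\in D(f)$, then $u$ can be chosen so that (1) holds. If $x_0\notin D(f)$, then (1) fails for every system of constraints.*

*Proof* Since $S(x_0)$ is convex and does not contain $x_0$, there is a unit vector $u$ with $\langle u,y-x_0\rangle\le0$ on $S(x_0)$. Every feasible $x\ne x_0$ satisfies $\langle u,x-x_0\rangle>0$. Hence $x_0$ is a minimizer.

If $x_0\in D(f)$, we may take $u\in\partial^{GP}f(x_0)$. As $-u\in\partial^{GP}g(x_0)$, (1) holds with $\lambda=1$. If $x_0\notin D(f)$, the right-hand side of (1) is empty. □

**Lemma 2** *Let $f$ be quasiconvex. Suppose that $x$ is a convex combination of points of $\operatorname{cl}S(x)$ in which a point of $S(x)$ has positive weight. Then $x\notin D(f)$, and $x$ is not a local minimizer.*

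*Proof* Write the combination as $x=\sum_i\mu_ix_i$. Any $v\in\partial^{GP}f(x)$ would give $0=\sum_i\mu_i\langle v,x_i-x\rangle<0$. Moreover, $x$ belongs to the convex set $\operatorname{cl}S(x)$. □

The next two lemmas are needed for the existence theorem.

**Lemma 3** *Suppose that $L(\beta)\cap D(f)=\emptyset$ and $x\in L(\beta)$. Let $H$ be a hyperplane through $x$ that bounds a closed half-space containing $S(x)$. Then there is a rational $r<\beta$ such that $H$ supports $L(r)$ and contains two distinct points of $L(r)$.*

*Proof* The outer normal of the half-space is not in $\partial^{GP}f(x)$, so $H$ contains a point $y\in S(x)$. Since $y\in L(\beta)$ and $S(y)\subset S(x)$, the same argument gives $y'\in H\cap S(y)$. Any rational $r$ with $f(y)<r<f(x)$ has the required properties. □

**Lemma 4** *Let $P\subset\mathbb R^3$ be closed and convex, with nonempty interior. For almost every $(y,z)\in\mathbb R^3\times\mathbb R^3$, the following statements hold:*

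*(a) no point of the open segment between $y$ and $z$ is a boundary point of $P$ with two distinct supporting planes;*

*(b) no supporting plane of $P$ that contains $y$ and $z$ meets $P$ in more than one point.*

*Proof* The image of a locally Lipschitz map from $\mathbb R^5$ to $\mathbb R^6$ is Lebesgue null. We cover the exceptional pairs by countably many such images.

The boundary of $P$ is covered by countably many graphs of Lipschitz convex functions on open discs, in suitable coordinates. A point with two supporting planes lies over a point of nondifferentiability. By Theorem 3, all such points are covered by countably many Lipschitz curves $c:\mathbb R\to\mathbb R^3$. A pair violating (a) is therefore in the image of one of the maps
$$(s,\mu,y)\mapsto\bigl(y,\ y+\mu(c(s)-y)\bigr).$$

For (b), we intersect $P$ with closed balls of large integer radius, and so may assume that $P$ is compact. Consider a supporting plane that meets $P$ in two points. After a permutation of the coordinates, it has an outer normal $(a,\epsilon)$ with $a\in\mathbb R^2$ and $\epsilon=\pm1$. Put $\sigma(a):=\max_{x\in P}\langle(a,\epsilon),x\rangle$. This function is convex and Lipschitz.

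The two contact points have distinct projections to $\mathbb R^2$, and both projections are subgradients of $\sigma$ at $a$. By Theorem 3, $a$ lies on one of countably many Lipschitz curves $a(s)$. The points of the corresponding plane are
$$\pi(s,u):=\bigl(u,\ \epsilon(\sigma(a(s))-\langle a(s),u\rangle)\bigr),\qquad u\in\mathbb R^2.$$
Hence a pair violating (b) is in the image of one of the maps $(s,u,u')\mapsto(\pi(s,u),\pi(s,u'))$. □

We now prepare the constructions. The following lemma exhausts the space by turning one facet at a time about a hinge.

**Lemma 5** *Let $n\ge3$. There is an increasing sequence $(O_k)_{k\in\mathbb Z}$ of nonempty bounded open convex sets with*
$$O_0=(0,1)^n,\qquad \bigcup_kO_k=\mathbb R^n,\qquad\bigcap_k\operatorname{cl}O_k=\{0\}$$
*and the following property. For each $k$, there are an open convex set $R_k$, affine functions $\varphi_k,\eta_k$ and a nondegenerate segment $J_k\subset\operatorname{cl}O_k$ such that $\eta_k>0$ on $R_k$, $\varphi_k=\eta_k=0$ on $J_k$, and*
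$$O_k=R_k\cap\{\varphi_k<0\},\qquad O_{k+1}=R_k\cap\{\varphi_k<\eta_k\}.$$

*Proof* Take the boxes $(0,2^m)^n$ for $m\le0$ and $(-2^m,2^m)^n$ for $m\ge1$. We pass from each box to the next by moving its facets outward, one at a time. By symmetry, it suffices to replace $b_1$ by $b_1+\delta$, $\delta>0$, in a box $\prod_i(a_i,b_i)$ by two steps of the required kind.

For both steps, put
$$R=(a_1,\infty)\times\prod_{i\ge2}(a_i,b_i),\qquad \xi(x)=\delta\,\frac{x_2-a_2}{b_2-a_2}.$$
In the first step, take $\varphi=x_1-b_1$ and $\eta=\xi$. Both vanish where $x_1=b_1$ and $x_2=a_2$. In the second step, take $\varphi=x_1-b_1-\xi$ and $\eta=\delta-\xi$. Both vanish where $x_1=b_1+\delta$ and $x_2=b_2$. In either case, we obtain $J$ by letting $x_3$ run through $[a_3,b_3]$ and setting $x_i=a_i$ for $i\ge4$. □

The evenly quasiconvex construction is based on a zigzag in the open unit disc $U\subset\mathbb R^2$. For $j\in\mathbb Z$, let
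$$p_j:=\left(\tanh j,\ \frac{(-1)^j}{\cosh j}\right),\qquad U^*:=U\cup\{p_j:j\in\mathbb Z\}.$$
The points $p_j$ lie alternately on the upper and lower unit semicircles. Let $\alpha_j$ be the affine function with $\alpha_j(p_{j-1})=\alpha_j(p_j)=0$ and $\alpha_j(1,0)=1$, and put
$$T_j:=\{y\in U^*:\alpha_j(y)>0\ge\alpha_{j+1}(y)\}.$$

For $n\ge4$, write $x=(y,z,w)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{n-4}$, where $z=(z_0,z_1)$. *Indices of $z$ are read modulo $2$.* Let $W=(-1,1)^{n-4}$; the variable $w$ is absent when $n=4$. Define

$$\begin{aligned}
G&:=\{(y,z,w):y\in U,\ \|y\|^2<z_0<2,\ \|y\|^2<z_1<2,\ w\in W\},\\
F_j&:=\{(p_j,z,w):1\le z_j<2,\ 1<z_{j+1}<2,\ w\in W\},\\
C&:=G\cup\bigcup_{j\in\mathbb Z}F_j.
\end{aligned}$$

**Lemma 6**

*(i) The sets $T_j$ partition $U^*$, and $T_j\setminus U=\{p_{j+1}\}$. For $y\in T_k$, we have $\alpha_j(y)\le0$ if and only if $j>k$.*

*(ii) The set $C$ is bounded and evenly convex.*

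*Proof* (i) The set $\Delta_j=\{y\in\operatorname{cl}U:\alpha_j(y)\le0\}$ is the convex hull of the arc that joins $p_{j-1}$ to $p_j$ through $(-1,0)$. Hence the sets $\Delta_j$ increase with $j$, their intersection is $\{(-1,0)\}$, and their union contains $U^*$. Also $p_{j+1}\in\Delta_{j+1}\setminus\Delta_j$. The assertions follow from $T_j=U^*\cap(\Delta_{j+1}\setminus\Delta_j)$.

(ii) The set $G$ is bounded, open and convex, and $C\subset\operatorname{cl}G$. It suffices to find, for each $\bar x=(\bar y,\bar z,\bar w)\in\operatorname{cl}G\setminus C$, an affine function that vanishes at $\bar x$ and is positive on $C$. This is immediate if some $\bar z_i=2$ or some $|\bar w_i|=1$. If $\bar y\notin U^*$, take $1-\langle\bar y,y\rangle$.

In the remaining cases, either $\bar y\in U$ and $\bar z_i=\|\bar y\|^2$ for some $i$, or $\bar y=p_j$ and $\bar z_i=1=\|\bar y\|^2$ for $i=j+1$. In both cases, every point of $C$ with $y=\bar y$ has $z_i>\|\bar y\|^2$. Thus
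$$z_i-\|y\|^2+\|y-\bar y\|^2$$
is an affine function with the required properties. □

## 4 Main results

We begin with the existence theorem. The dimension of a convex set is that of its affine hull.

**Theorem 4** *Let $f$ be an extended real-valued quasiconvex function on $\mathbb R^n$, and let $L(\beta)\ne\emptyset$. Then $L(\beta)\cap D(f)\neq\emptyset$ in each of the following cases:*

*(i) $\dim L(\beta)\le2$;*

*(ii) $\dim L(\beta)\le3$ and $f$ is evenly quasiconvex;*

*(iii) $f$ is lsc.*

*Proof* For $x\in L(\beta)$, we have $S(x)\subset L(\beta)$. In (i) and (ii), we may therefore restrict $f$ to the affine hull of $L(\beta)$ and assume that $n=\dim L(\beta)$. In these two cases, suppose to the contrary that $L(\beta)\cap D(f)=\emptyset$.

(i) For $n\le1$, the set $S(x)$ is empty or lies strictly on one side of $x$, so every point belongs to $D(f)$. Let $n=2$. By separation and Lemma 3, each point of $L(\beta)$ lies on a line that supports some $L(r)$, with $r$ rational, along a nondegenerate segment. A planar convex set has at most countably many such lines. Thus countably many lines cover $L(\beta)$, which is impossible because $L(\beta)$ has interior points.

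(ii) By (i), we may assume that $n=3$. Also by (i), every nonempty $L(r)$ with $r\le\beta$ has interior points. So does $S(x)$ for each $x\in L(\beta)$. Put
$$P(r)=\operatorname{cl}L(r),\qquad Q=P(\beta),\qquad \Omega=\operatorname{int}Q\subset L(\beta).$$

*Step 1. If $r\le\beta$ and $L(r)\ne\emptyset$, then $\Omega\setminus P(r)$ is convex.*

Otherwise, some segment with both ends in $\Omega\setminus P(r)$ meets $P(r)$. After a small translation, it meets $\operatorname{int}P(r)\subset L(r)$. The pairs of ends of segments with this last property form an open set. Hence we can choose such a pair $y,z$ for which (a) and (b) of Lemma 4 hold for all nonempty $P(s)$ with rational $s\le\beta$.

Let $\ell$ be the line through $y$ and $z$, and let $\tau=\inf_\ell f$. The set $L(r)\cap\ell$ lies between $y$ and $z$ and contains a minimizing sequence for $f$ on $\ell$. Let $x$ be a cluster point of this sequence. Then $x\in P(s)$ for all real $s>\tau$. Also $x\in P(r)$, so $x$ lies strictly between $y$ and $z$. In particular, $x\in\Omega\subset L(\beta)$.

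Suppose that $f(x)=\tau$. Then $S(x)\cap\ell=\emptyset$, and separation gives a plane containing $\ell$ with $S(x)$ on one side. By Lemma 3, this plane violates (b).

Suppose that $f(x)>\tau$, and take a rational $s$ with $\tau<s<f(x)$. Then $x\in P(s)\setminus L(s)$ is a boundary point of $P(s)$. By (a), $N_{P(s)}(x)$ is a single ray $\mathbb R_+v$. For each $t\in[s,f(x))$, even convexity gives $v_t$ with $\langle v_t,\cdot-x\rangle<0$ on $L(t)$. This vector is a nonzero element of $N_{P(s)}(x)$, hence a positive multiple of $v$. The sets $L(t)$ exhaust $S(x)$, so $v\in\partial^{GP}f(x)$. This is a contradiction.

*Step 2. For each $x\in L(\beta)$, there is a unit vector $u_x$ such that*
$$\operatorname{cl}S(x)=\{y\in Q:\langle u_x,y-x\rangle\le0\}.\tag{2}$$

Choose $r_k$ strictly increasing to $f(x)$, with $L(r_1)\ne\emptyset$. If $P(r_k)\neq Q$, Step 1 allows us to separate $P(r_k)$ from $\Omega\setminus P(r_k)$. The part of $\Omega$ in the open half-space on the side of $P(r_k)$ is then nonempty and contained in $P(r_k)$. Taking closures, we obtain
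$$P(r_k)=\{y\in Q:\langle u_k,y-x\rangle\le c_k\},\qquad\|u_k\|=1.$$
If $P(r_k)=Q$, the same formula holds with $c_k=+\infty$.

Suppose that $c_k>0$ for infinitely many $k$. For these $k$, the sets $P(r_k)$ and $Q$ agree near $x$. Even convexity therefore gives unit vectors $v_k\in N_Q(x)$ with $\langle v_k,\cdot-x\rangle<0$ on $L(r_k)$. The sum $\sum2^{-k}v_k$ over these $k$ belongs to $\partial^{GP}f(x)$, a contradiction.

Thus $c_k\le0$ for large $k$. The numbers $c_k$ are bounded below, since all $P(r_k)$ have a common point. Along a subsequence, $u_k\to u$ and $c_k\to c\le0$. Then $\langle u,y-x\rangle\le c$ on $S(x)$, and $x\notin D(f)$ forces $c=0$.

Conversely, each $y\in Q$ with $\langle u,y-x\rangle<0$ belongs to some $P(r_k)\subset\operatorname{cl}S(x)$. Such points exist because $S(x)$ has interior points. They are therefore dense in $\{y\in Q:\langle u,y-x\rangle\le0\}$. This proves (2) with $u_x=u$.

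*Step 3. The final contradiction.*

For $x\in L(\beta)$, put $N(x)=N_{\operatorname{cl}S(x)}(x)$. This cone contains $N_Q(x)$ and $u_x$. Choose $x\in L(\beta)$ so that $V=\operatorname{span}N(x)$ has the largest possible dimension. Take a basis of $V$ in $N(x)$, and let $v$ be its sum. Since $v\notin\partial^{GP}f(x)$, some $y\in S(x)$ satisfies $\langle v,y-x\rangle\ge0$. Every basis vector has nonpositive inner product with $y-x$, so $y-x\perp V$.

As $S(y)\subset S(x)$, it follows that $N(x)\subset N(y)$. By maximality, $\operatorname{span}N(y)=V$. In particular, $u_y\in V$ and $\langle u_y,x-y\rangle=0$. Now (2), applied to $y$, and Theorem 2(ii) give
$$x\in\operatorname{cl}S(y),\qquad N_{\operatorname{cl}S(y)}(x)=N_Q(x)+\mathbb R_+u_y\subset V.$$

On the other hand, $x\notin L(f(y))$. Hence there is $v'$ with $\langle v',\cdot-x\rangle<0$ on $L(f(y))\supset S(y)\cup\{y\}$. Then $v'\in N_{\operatorname{cl}S(y)}(x)\subset V$ and $\langle v',y-x\rangle<0$. This contradicts $y-x\perp V$.

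(iii) Among the nonempty sets $L(r)$ with $r\le\beta$, choose one whose lineality space $M$ has the smallest dimension. Lineality spaces of nonempty closed convex sets increase with the sets. Hence every nonempty $L(s)$ with $s\le r$ has lineality space $M$.

By Theorem 2(i), $L(r)\cap M^\perp$ has an exposed point $x$. Thus there is $v\in M^\perp$ with $\langle v,y-x\rangle<0$ for all $y\in L(r)\setminus(x+M)$. If $x+M$ met some $L(s)$ with $s<f(x)$, we would have $x\in L(s)$, which is false. So $S(x)$ is disjoint from $x+M$, and $v\in\partial^{GP}f(x)$. □

The bound in case (i) is sharp. In dimension three, subgradients can already disappear from the whole space.

**Theorem 5** *For every $n\ge3$, there is a real-valued essentially quasiconvex function $f$ on $\mathbb R^n$ with bounded level sets such that $\partial^{GP}f(x)=\emptyset$ for all $x\in\mathbb R^n$.*

*Proof* We use the objects of Lemma 5. For $k\in\mathbb Z$, put
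$$O(t)=\begin{cases}O_k,&2k\le t\le2k+1,\\ R_k\cap\{\varphi_k<(t-2k-1)\eta_k\},&2k+1\le t\le2k+2.\end{cases}$$
While $O(t)$ is constant, we add the next hinge point by point. Let $\Lambda=\bigcup_k(2k,2k+1)$, and let $\gamma$ map each $(2k,2k+1)$ affinely onto the relative interior of $J_k$. Define
$$Z(t)=\operatorname{co}\{\gamma(s):s\in\Lambda,\ s<t\},\qquad K(t)=O(t)\cup Z(t).$$

The convex set $Z(t)$ lies in the closure of the open convex set $O(t)$. Hence $K(t)$ is bounded and convex. Moreover, $K(t)=\bigcup_{s<t}K(s)$, and the sets $K(t)$ cover $\mathbb R^n$.

The intersection of all $K(t)$ is contained in $\{0\}$. For $s\in\Lambda$ with $s<0$, the point $\gamma(s)$ is in the relative interior of a nondegenerate segment in $\mathbb R^n_+$. It is therefore a nonzero point of $\mathbb R^n_+$. Thus $0\notin K(0)$, and the intersection is empty. Consequently,
$$f(x):=\inf\{t:x\in K(t)\}$$
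is real-valued and satisfies $\{f<t\}=K(t)$. It is quasiconvex and has bounded level sets.

We show that Lemma 2 applies at every point $x$. This gives $D(f)=\emptyset$ and also shows that $f$ has no local minimizer. Let $\tau=f(x)\in[2k,2k+2)$, so that $S(x)=K(\tau)$. Since $x\in K(t)$ for all $t>\tau$, one of the following cases occurs.

*Case 1: $x\in O(t)$ for all $t>\tau$.* As $x\notin O(\tau)$, we have $\theta:=\tau-2k-1\ge0$, $x\in R_k$ and $\varphi_k(x)=\theta\eta_k(x)$. Put $q=\gamma(2k+\frac12)\in S(x)$. Both $\varphi_k$ and $\eta_k$ vanish at $q$. For small $\varepsilon>0$, the point $x^+=x+\varepsilon(x-q)$ therefore lies in
$$R_k\cap\{\varphi_k=\theta\eta_k\}\subset\operatorname{cl}O(\tau)\subset\operatorname{cl}S(x).$$
Since $x$ is strictly between $q$ and $x^+$, Lemma 2 applies.

*Case 2: $x\in Z(t)$ for all $t>\tau$.* For each $t\in(\tau,2k+2)$, write $x$ as a convex combination, with positive weights, of points $\gamma(s)$ with $s<t$. All these points lie in $\operatorname{cl}O_k\subset\operatorname{cl}S(x)$. If a parameter $s<\tau$ occurs for some $t$, Lemma 2 applies.

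Otherwise, for every such $t$, all parameters lie in $[\tau,t)\cap(2k,2k+1)$. The map $\gamma$ is affine and injective on $(2k,2k+1)$. Letting $t$ decrease to $\tau$, we obtain $\tau\in(2k,2k+1)$ and $x=\gamma(\tau)$. For small $\varepsilon>0$, $x$ is then the midpoint of $\gamma(\tau-\varepsilon)\in S(x)$ and $\gamma(\tau+\varepsilon)\in\operatorname{cl}S(x)$. Lemma 2 applies again. □

Next we show that the bound in case (ii) is sharp.

**Theorem 6** *For every $n\ge4$, there is a real-valued function $f$ on $\mathbb R^n$ that is evenly quasiconvex and essentially quasiconvex, has bounded level sets, and satisfies*
$$\inf f=-\infty,\qquad \partial^{GP}f(x)=\emptyset\ \text{ whenever } f(x)<0.$$

*Proof* We use the notation of Lemma 6 and regard $\alpha_j$ as a function of $x=(y,z,w)$. The function
$$\zeta_j(x):=z_j-\|y\|^2+\|y-p_j\|^2$$
is affine and nonnegative on $C$. It is positive at the points of $C$ with $y\ne p_j$. On the closed convex set $E_j=\{\alpha_{j+1}\le0,\ \zeta_j\ge0\}$, the function
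$$\psi_j:=\zeta_j+\sqrt{-\alpha_{j+1}\zeta_j}$$
is continuous, concave and nonnegative. If $x\in C$ and $y\in T_j$, then $\alpha_j(x)>0$ and $\psi_j(x)>0$, and we put
$$h(x):=j+\frac{\alpha_j(x)}{\alpha_j(x)+\psi_j(x)}\in(j,j+1).$$
By Lemma 6(i), this defines $h$ on $C$. Let
$$f(x):=\begin{cases}-e^{-h(x)},&x\in C,\\ \operatorname{dist}(x,C),&x\notin C.\end{cases}$$
Then $\{f<0\}=C$ and $\inf f=-\infty$.

*Level sets.* For $j\in\mathbb Z$ and $0\le\theta<1$, we have
$$\{x\in C:h(x)\le j+\theta\}=C\cap\{x\in E_j:(1-\theta)\alpha_j(x)\le\theta\psi_j(x)\}.\tag{3}$$
Indeed, let $x\in C$ with $y\in T_k$. By Lemma 6(i), $x$ belongs to both sides if $k<j$, and to neither if $k>j$. For $k=j$, the equivalence follows from the definition of $h$.

The right-hand side of (3) is the intersection of $C$ with a closed convex set. Thus $L(\beta)$ is bounded and evenly convex for $\beta<0$. For $\beta\ge0$, it is the compact convex set $\{\operatorname{dist}(\cdot,C)\le\beta\}$.

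*Local minimizers.* If $x\in C$ and $y\in T_j$, a small increase of $z_j$ keeps $x$ in $C$ and strictly increases $\psi_j$. So it strictly decreases $f$. A point of $\operatorname{cl}C\setminus C$ has value $0$ and is a limit of points with negative values. Outside $\operatorname{cl}C$, the distance function has no local minimizer. Hence $f$ has no local minimizer and is essentially quasiconvex.

*Subgradients.* Let $x\in C$ and $y\in T_j$, and suppose that $v\in\partial^{GP}f(x)$. By Lemma 6(i), there are two cases.

*Case 1: $y\in U$.* Then $x$ belongs to the open set $G$. Choose $q\in F_j$ whose coordinate $z_j$ equals $1$. Since $p_j\in T_{j-1}$, we have $q\in S(x)$. Moreover,
$$\alpha_j(q)=\alpha_{j+1}(q)=\zeta_j(q)=0.$$
For small $\varepsilon>0$, the point $x^+=x+\varepsilon(x-q)$ lies in $G$. Passing from $x$ to $x^+$ multiplies each of $\alpha_j,\alpha_{j+1},\zeta_j$ by $1+\varepsilon$. Hence $f(x^+)=f(x)$. As $x^+$ is not a local minimizer, $x^+\in\operatorname{cl}S(x)$. Lemma 2 now contradicts the existence of $v$.

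*Case 2: $y=p_{j+1}$.* Then $x\in F_{j+1}$, so $1<z_j<2$ and $\alpha_{j+1}(x)=0$. Let $e$ be the unit vector of the coordinate $z_j$. For small $\delta>0$, we have $x\pm\delta e\in C$ and $x+\delta e\in S(x)$. Hence
$$\langle v,e\rangle<0.\tag{4}$$

Choose $c\in G$ with $\alpha_{j+1}(c)<0$, and put
$$x_\varepsilon:=x-\varepsilon^2e+\varepsilon^3(c-x)=(1-\varepsilon^3)\Bigl(x-\frac{\varepsilon^2}{1-\varepsilon^3}e\Bigr)+\varepsilon^3c.$$
For small $\varepsilon>0$, this point belongs to the convex set $C$. Its $y$-component lies in $T_j$, because
$$\alpha_{j+1}(x_\varepsilon)=\varepsilon^3\alpha_{j+1}(c)<0,\qquad\alpha_j(x_\varepsilon)=\alpha_j(x)+O(\varepsilon^3)>0.$$
Furthermore,
$$\psi_j(x_\varepsilon)=\psi_j(x)+\kappa\varepsilon^{3/2}+O(\varepsilon^2),\qquad\kappa=\sqrt{-\alpha_{j+1}(c)\,\zeta_j(x)}>0.$$
Thus $\alpha_j/\psi_j$ is smaller at $x_\varepsilon$ than at $x$ when $\varepsilon$ is small, that is, $x_\varepsilon\in S(x)$. Dividing $\langle v,x_\varepsilon-x\rangle<0$ by $\varepsilon^2$ and letting $\varepsilon\to0$, we get $\langle v,e\rangle\ge0$. This contradicts (4). □

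For lsc functions, Theorem 4(iii) rules out such examples in every dimension. Nevertheless, $D(f)$ can be very thin.

**Theorem 7** *For a path-connected set $E\subset\mathbb R^n$, the following statements are equivalent:*

*(i) $E$ meets every hyperplane;*

*(ii) $D(f)\subset E$ for some real-valued lsc essentially quasiconvex function $f$ on $\mathbb R^n$ with bounded level sets.*

*The implication from (ii) to (i) holds for an arbitrary set $E$.*

*Proof* Assume (ii), and let $H$ be a hyperplane. The level sets of $f$ are compact, so $f$ attains its minimum over $H$ at some $x$. The convex set $S(x)$ does not meet $H$, and hence lies in one of the two open half-spaces bounded by $H$. Therefore $x\in D(f)\cap H\subset E$.

Assume (i). Then $E$ is contained in no half-space, so $\operatorname{co}E=\mathbb R^n$. Choose a sequence in $E$ whose convex hull contains $\mathbb Z^n$, and join consecutive terms by paths in $E$. This gives a continuous map $\gamma:[0,\infty)\to E$ such that the sets $K(t)=\operatorname{co}\gamma([0,t])$ cover $\mathbb R^n$. These sets are compact, increasing, and continuous in $t$ for the Hausdorff distance. Hence
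$$f(x):=\min\{t\ge0:x\in K(t)\}$$
is well defined, and $L(t)=K(t)$ for $t\ge0$. So $f$ is lsc and quasiconvex, with bounded level sets.

If $f(x)=0$, then $x=\gamma(0)\in E$ is a global minimizer. Let $\tau=f(x)>0$. Then $\gamma(s)\in S(x)$ for $s<\tau$, and $\gamma(\tau)\in\operatorname{cl}S(x)$. Hence $x\in K(\tau)\subset\operatorname{cl}S(x)$, and $x$ is not a local minimizer. If $x\ne\gamma(\tau)$, every representation of $x$ as a convex combination of points of $\gamma([0,\tau])$ gives positive weight to some $\gamma(s)$ with $s<\tau$. By Lemma 2, $x\notin D(f)$. Thus $D(f)\subset E$. □

## 5 Discussion

We first state the consequences for Theorem 1.

**Corollary 1** *For each of the following statements, there is a real-valued essentially quasiconvex function $f$ on $\mathbb R^n$ with bounded level sets for which it holds, whatever the constraints of (P) are.*

*(i) For $n\ge3$: condition (1) fails at every point.*

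*(ii) For $n\ge4$: $f$ is evenly quasiconvex and unbounded below, and (1) fails at every point where $f<0$.*

*(iii) For $n\ge2$: $f$ is lsc, and (1) fails outside a fixed union of $n+1$ rays.*

*In each case, every point of $\mathbb R^n$ solves (P) for a suitable single convex quadratic constraint that satisfies the Slater condition.*

*Proof* Combine Lemma 1 with Theorems 5, 6 and 7. For (iii), let $E$ be the union of the rays generated by the standard basis vectors $e_1,\dots,e_n$ and by $-(e_1+\dots+e_n)$. This set is path-connected, and every nonzero linear function maps it onto $\mathbb R$. □

Thus upper semicontinuity of the objective cannot be replaced by lower semicontinuity in Theorem 1 when $n\ge2$, even if a null set of exceptional solutions is allowed.

*Remark 1* The set in Corollary 1(iii) has the smallest possible dimension. By Theorem 7, for every function of that class the orthogonal projection of $D(f)$ onto any line is the whole line. Hence $D(f)$ has infinite one-dimensional Hausdorff measure.

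*Remark 2* Evenly quasiconvex functions are exactly those that satisfy
$$f(x)=\sup_{v\in\mathbb R^n}\ \inf\{f(y):\langle v,y\rangle\ge\langle v,x\rangle\}\tag{5}$$
for every $x$, see [8–10]. For such a function, the supremum is attained precisely when $x\in D(f)$.

If we redefine the function of Theorem 6 to be $+\infty$ outside $C$, it remains evenly quasiconvex. Then (5) holds everywhere, but the supremum is attained at no point where $f$ is finite. By Theorem 4(ii), this cannot happen for a proper function when $n\le3$. We do not know whether an evenly quasiconvex function on $\mathbb R^n$, $n\ge4$, can have an empty subdifferential on the whole space.

*Remark 3* The constructions also apply to other subdifferentials. A lower subgradient in the sense of Plastria [11], as used in [7], is a vector $v$ with $f(y)\ge f(x)+\langle v,y-x\rangle$ for all $y\in S(x)$. It belongs to $\partial^{GP}f(x)$. The Martínez-Legaz subdifferential used in [13, 16] consists of the pairs $(v,t)$ with $\langle v,x\rangle\ge t$ and $\inf\{f(y):\langle v,y\rangle\ge t\}\ge f(x)$. Here too $v\in\partial^{GP}f(x)$. Both subdifferentials are therefore empty outside $D(f)$.

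*Remark 4* The failure in Theorem 5 is not caused by local irregularity at the solution. On $O_{k+1}\setminus\operatorname{cl}O_k$, the function equals $2k+1+\varphi_k/\eta_k$. So it is real analytic, with nonzero gradient, on an open set of full measure.

We close with a small example of the mechanism behind Lemma 2. Level lines that turn about a point of smaller value are a known source of strict level sets that are not evenly convex; compare [3].

*Example 1* On $\mathbb R^2$, let $f(x)=x_2/x_1$ if $x_1>0$ and $x_2\ge0$, let $f(0)=0$, and let $f=+\infty$ elsewhere. This function is lsc and quasiconvex. Put
$$g(x)=x_1^2+(x_2-2)^2-2.$$
The point $x_0=(1,1)$ minimizes $f$ subject to $g\le0$, and $\nabla f(x_0)+\frac12\nabla g(x_0)=0$. However, $x_0$ is the midpoint of $0\in S(x_0)$ and $(2,2)\in\operatorname{cl}S(x_0)$. By Lemma 2, condition (1) fails.

In this example the pivot $0$ still belongs to $D(f)$. The main task in Theorems 5 and 6 is to remove the subgradients at the pivots as well. Theorem 5 replaces each pivot by a segment on which the infimum is not attained, and this takes a third dimension. Theorem 6 preserves even convexity by using two extra coordinates in alternation. Theorem 4 shows that neither result is possible in fewer dimensions.
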